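\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bodi}{\texttt{BODi}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{The Optimal Regret of Bayesian Optimization\\ with Dictionary-based Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian optimization over $\{0,1\}^d$ with a Gaussian process prior that depends on an input through its Hamming distances to $m$ dictionary elements.
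Deshwal et al.\ (2023) bounded the regret of the upper confidence bound (UCB) algorithm in this model by $\mathcal{O}^*(\sqrt{T\gamma_T m})$, where $\gamma_T$ is the maximum information gain.
For fixed $m$ and a Mat\'ern-$\nu$ or RBF ($\nu=\infty$) kernel with lengthscale $1\le\ell\le d$, we improve this to
\[
\min\{T,(d/\ell)^m\}+\min\{\sqrt T,\ \ell^{\min(\nu,2)}\}
\]
up to logarithmic factors, for the same algorithm and every dictionary.
We prove a matching lower bound for all algorithms, all horizons and every well-conditioned dictionary.
For $\nu>2$ we also give a bound that is uniform in $m$, in which the information gain enters additively and the coefficient of $\min\{\sqrt T,\ell^2\}$ is polynomial in $m$.
The main tool is a dimension-free bound on the expected number of separated near-maximizers of a Gaussian process.
\end{abstract}

\section{INTRODUCTION}
Tasks such as feature selection and compiler tuning call for the optimization of an expensive function of many binary variables.
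Bayesian optimization (BO) approaches them with a Gaussian process (GP) model, which needs a kernel on the hypercube.
The \bodi{} method of \citet{deshwal} builds one from a \emph{dictionary} of $m$ binary vectors.
It maps an input to its $m$ Hamming distances from these vectors and applies a Mat\'ern kernel to the result.

The main theorem of that paper states that UCB with this kernel has regret $\mathcal{O}^*(\sqrt{T\gamma_T m})$ after $T$ rounds, where $\mathcal{O}^*$ hides logarithmic factors.
Since then, the factor $\gamma_T$ has been removed for sufficiently smooth priors on a continuous cube of fixed dimension \citep{iwazaki,takeno,zheng}, where the rate $\sqrt T$ is optimal.
At the other extreme, a fixed finite set of independent arms has Bayesian regret of order $\log^2T$ as $T\to\infty$ \citep{lai,atsidakou}.
Neither theory determines the regret of \bodi{}.
Its search space is finite, but it can have on the order of $d^m$ strongly correlated points, and the dimension $m$ can be large.

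This paper determines the regret jointly in the horizon, the number of variables and the lengthscale.
The key idea is that Hamming distances are integers, so that distinct embedded points are separated, while a GP has few separated points that are nearly optimal.
For example, with the Mat\'ern-$5/2$ kernel, lengthscale $d$ and fixed $m$, the regret is $\mathcal{O}^*(\min\{\sqrt T,d^2\})$.
The exponent of $d$ does not depend on $m$, and no algorithm can improve it.

Our contributions are the following.
\begin{enumerate}
\setlength\itemsep{0em}
\item A dimension-free bound on the expected number of separated near-maximizers of any GP on a finite set (Prop.~\ref{prop:count}).
\item An improved regret bound for the unchanged UCB algorithm, for every dictionary, all lengthscales and every smoothness $\nu\in(0,\infty]$ (Thm.~\ref{thm:upper}).
\item A lower bound for all algorithms that matches it up to logarithmic factors, for well-conditioned dictionaries of fixed size with a common lengthscale (Thm.~\ref{thm:lower}).
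\item For $\nu>2$, a bound whose constants and logarithmic exponents do not depend on $m$, and in which the information gain is only an additive term (Thm.~\ref{thm:uniform}).
\end{enumerate}

\section{BACKGROUND}

\paragraph{Dictionary embeddings.}
A dictionary is a matrix $\bA\in\{0,1\}^{m\times d}$.
The $i$th coordinate of the embedding $\phi_\bA(\bz)$ is the Hamming distance from $\bz\in\{0,1\}^d$ to the $i$th row, and $\calS_\bA$ is the image of $\phi_\bA$.
If bars denote $\pm1$ encodings, then $2\phi_\bA(\bz)=d\mathbf 1-\bar\bA\bar\bz$ \citep[Prop.~1]{deshwal}.
Given lengthscales $\ell_1,\dots,\ell_m>0$, we work in the rescaled space
\[
\X=\bigl\{\bigl((p_i-d/2)/\ell_i\bigr)_{i\le m}: p\in\calS_\bA\bigr\}\subset\R^m,
\qquad \ell=\max\{1,\ell_1,\dots,\ell_m\}.
\]
We have $2\le|\X|\le(d+1)^m$, and distinct points of $\X$ are at least $1/\ell$ apart.
Let $N$ be the smallest number of Euclidean unit balls that cover $\X$.

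\paragraph{Gaussian processes.}
The objective $f$ is a zero-mean GP on $\X$ with covariance $k(\|x-x'\|)$, where
\begin{equation}\label{eq:mixture}
k(r)=\E\, e^{-Vr^2/2}.
\end{equation}
If $\nu/V$ has the $\mathrm{Gamma}(\nu,1)$ distribution, this is the Mat\'ern-$\nu$ kernel.
If $V=1$, it is the RBF kernel, for which we set $\nu=\infty$.
Throughout, $\alpha=\min\{\nu,2\}$.

\paragraph{Problem definition.}
In round $t$ an algorithm selects $x_t\in\X$ and observes $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$.
The gap of a point is $\Delta(x)=\max f-f(x)$, and the cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$.
Expectations include the draw of $f$.
The maximum information gain $\gamma_n$ is the largest value of $\frac12\log\det(\bI+\sigma^{-2}\bK)$ over kernel matrices $\bK$ of $n$ points of $\X$, with repetitions allowed and $\gamma_0=0$.

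\paragraph{Upper confidence bounds.}
Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance after $t$ rounds, and let $\delta\in(0,1)$.
As in Theorem~4 of \citet{deshwal}, UCB selects a maximizer of $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$ with $\beta_t=2\log(|\calS_\bA|t^2\pi^2/6\delta)$.

\paragraph{Constants.}
We write $L=\log(8Td)$.
The positive constants $c,C$ may change from line to line and depend only on $\nu,\sigma,\delta$.
Where we say that $m$ is fixed, they may also depend on $m$.
Since $L>2$, constant factors can be absorbed into powers of $L$.

\section{RELATED WORK}

\paragraph{Continuous spaces.}
The bound of \citet{deshwal} is an application of \citet{srinivas}.
\citet{scarlett} obtained nearly matching bounds of order $\sqrt T$ for smooth priors on an interval, and \citet{wang} did so for Brownian motion.
\citet{iwazaki} and \citet{takeno} proved high-probability $\mathcal{O}^*(\sqrt T)$ bounds on a cube by localizing the information gain.
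The strongest result we know is that of \citet{zheng}, who bounds the expected regret on a cube by $\mathcal{O}^*(\sqrt T)$ for $\nu>2$, with very small logarithmic factors and with constants that depend on the dimension.

We borrow several ideas from this literature.
We count rounds with large gaps as in \citet{cai}, split a kernel into a low-rank part and a remainder as in \citet{vakili}, localize as in \citet{iwazaki}, and average the number of near-optimal regions over the prior as in \citet{zheng}.
One of our lower bounds starts from Scarlett's comparison of two shifted copies of a sample path.
We do not improve Zheng's logarithmic factors.
Our bounds instead drop below $\sqrt T$ at the optimal horizon, have the optimal dependence on the size of the domain, cover all $\nu>0$, and for $\nu>2$ track the dimension.

\paragraph{Finite spaces.}
\citet{atsidakou} proved finite-time counterparts of the asymptotic $\log^2T$ bound of \citet{lai}.
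Their results for independent arms involve a sum over all arms.
Their result for linear bandits multiplies the feature dimension, which here is $|\X|$, by an expected inverse gap that is left unevaluated.

\paragraph{Near-maximizers.}
Isolation lemmas show that a random linear objective on a combinatorial set is unlikely to have a close runner-up \citep{mvv,beier}.
For GPs, \citet{block} and \citet{ota} bound the probability that some near-maximizer is far from the maximizer, and \citet{ota} gives sharp second moments for the diameter of the near-optimal set.
As \citet{zheng} notes, the latter controls the expected number of near-optimal cells in dimensions one and two.
Prop.~\ref{prop:count} bounds the expected count with no dependence on dimension; its case $n=1$ is the known tail bound up to a constant.
The proof combines a Gaussian rotation, as used by \citet{cdd} and \citet{ota}, with the inequality of \citet{vitale} for the Wills functional.
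For the relation between this functional and packing numbers, see \citet{mourtada} and \citet{dospolova}.

\section{NEAR-OPTIMAL POINTS}
In this section, we bound the number of places at which a sample path comes close to its maximum.
Our first proposition holds for any Gaussian vector and allows an arbitrary mean.

\begin{prop}[Separated Near-Maximizers]\label{prop:count}
Let $G$ be a centered GP on a finite set, let $w=\E\max G$, and let $h$ be a deterministic function on that set.
Let $x_0$ be the first maximizer of $h+G$ in some fixed order.
For $\eps,\rho>0$ and an integer $n\ge1$, let $P$ be the largest $j\in\{0,\dots,n\}$ for which there are points $x_1,\dots,x_j$ at which $h+G$ is within $\eps$ of its maximum, with $\Var(G(x_i)-G(x_{i'}))\ge\rho^2$ for all $0\le i<i'\le j$.
Then
\[
\E P\le 6\,(e^{8\eta}-1),\qquad\text{where}\quad \eta=\frac{\eps\, w\log(8n)}{\rho^2}.
\]
In particular, $\E P\le96\eta$ if $\eta\le1/8$.
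\end{prop}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

The freedom to choose $h$ lets us condition on the slowly varying part of a rough process.
This gives the correct exponent in Euclidean distance for every $\nu$.

\begin{prop}[Euclidean Separation]\label{prop:euclid}
Let $F$ be a zero-mean GP with kernel \eqref{eq:mixture} on a finite set $Q\subset\R^m$ with $|Q|\ge2$.
Define $P_n(\eps,r)$ for $F$ as $P$ was defined for $h+G$, with the separation condition $\|x_i-x_{i'}\|\ge r$.
If $H\ge C\sqrt{\log|Q|}\log(8n)$ and $H\eps\le r^\alpha\le1$, then
\[
\E P_n(\eps,r)\le H\eps/r^\alpha .
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

We use this at two radii.
With $r=(H\eps)^{1/\alpha}$, it shows that the $\eps$-optimal queries of an algorithm lie in at most two balls of radius $r$ on average.
With $r=1/\ell$, it shows that $\X$ usually has no second $\eps$-optimal point once $\eps$ is well below $1/(H\ell^{\alpha})$.

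\section{THEORETICAL ANALYSIS OF \bodi{}}
We first determine the regret for dictionaries of a fixed size, and then let the size grow.

\begin{thm}[Regret Upper Bound]\label{thm:upper}
Fix $m$ and $\nu\in(0,\infty]$.
For all $d$ and $T$, every dictionary with $m$ rows and all lengthscales, UCB satisfies
\[
\E R_T\le L^C\Bigl(\min\{T,N\}+\min\{\sqrt T,\ell^{\alpha}\}\Bigr).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Since $\X$ lies in a box with sides $d/\ell_i$, we have $N\le C\prod_i(1+d/\ell_i)$.
By Markov's inequality, each of our upper bounds, multiplied by $1/\delta$, also holds for $R_T$ with probability $1-\delta$.

Our next result shows that both terms are necessary.
It applies to any dictionary made of distinct rows of a Hadamard matrix, for which $\bar\bA\bar\bA^\top=d\bI$.

\begin{thm}[Regret Lower Bound]\label{thm:lower}
Fix $m$, $\nu\in(0,\infty]$ and $\lambda_0\in(0,1]$.
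Suppose that $\bar\bA\bar\bA^\top\succeq\lambda_0d\,\bI$ and $\ell_1=\dots=\ell_m=\ell\in[1,d]$.
Then every algorithm satisfies, for all $T\ge1$,
\[
\E R_T\ge(\log 8d)^{-C}\Bigl(\min\{T,(d/\ell)^m\}+\min\{\sqrt T,\ell^{\alpha}\}\Bigr),
\]
where $C$ depends only on $m,\nu,\sigma,\lambda_0$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In this setting, UCB is therefore optimal up to logarithmic factors at every horizon.
The first term is the cost of finding the right region among $(d/\ell)^m$ nearly independent ones.
The second is the cost of locating the maximizer within that region.
It grows like $\sqrt T$ until $T\approx\ell^{2\alpha}$, when neighboring embedded points can be told apart, and only polylogarithmically afterwards.

The exponent of $L$ in Thm.~\ref{thm:upper} depends on $m$.
For $\nu>2$, which includes the Mat\'ern-$5/2$ kernel used by \bodi{}, we can avoid this.

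\begin{thm}[Large Dictionaries]\label{thm:uniform}
Let $\nu\in(2,\infty]$.
There is a constant $C$, depending only on $\nu,\sigma,\delta$, such that for all $m,d,T$, every dictionary and all lengthscales, UCB satisfies
\[
\E R_T\le C\sqrt{\tau\gamma_\tau mL}+C\min\bigl\{m^{3/2}L^2\sqrt T,\ m^{7/2}L^{9/2}\ell^2\bigr\},
\]
where $\tau=\max\{0\le n\le T: n\le(mL)^C\gamma_n\}$.
In particular, with a larger constant,
\[
\E R_T\le(mL)^{C}\bigl(\gamma_\tau+\min\{\sqrt T,\ell^2\}\bigr).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The first term is the bound of \citet{deshwal}, stopped at the last time $\tau$ at which the information gain per round is at least $(mL)^{-C}$.
The second term involves no information gain.
For example, take the RBF kernel with $\ell_i=d\sqrt m$, so that $\X$ lies in the unit ball.
Truncating the series of $e^{\langle x,x'\rangle}$ at degree $p$ gives $\gamma_n\le C(m+1)^pL+C2^{-p}n$ for $n\le T$.
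Taking $p$ of order $\log(mL)$ yields $\tau\le\exp(C\log^2(mL))$, so no term in the bound is exponential in $m$.

Finally, the factor $\sqrt T$ can be traded for the separation of the embedded points under any base kernel.
This coarser statement needs only the known case $n=1$ of Prop.~\ref{prop:count}.

\begin{prop}[General Base Kernels]\label{prop:general}
Replace \eqref{eq:mixture} by any kernel with $\Var f(x)\le1$ and $\Var(f(x)-f(x'))\ge\rho^2>0$ for distinct $x,x'\in\X$.
Then UCB satisfies $\E R_T\le C\sqrt{mL}+Cm^{3/2}L^{5/2}\gamma_T/\rho^2$.
\end{prop}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{DISCUSSION}
We determined the optimal Bayesian regret for well-conditioned dictionaries of fixed size, up to logarithmic factors, and showed that the algorithm analyzed by \citet{deshwal} attains it.
The regret is governed by two features of the embedded space: its covering number at the lengthscale and the spacing of its points.
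Its cardinality enters only through logarithms.

Several limitations remain.
Like the original theorem, our results assume a fixed dictionary, known hyperparameters, a correct prior and exact maximization of the acquisition function, whereas the implementation of \bodi{} redraws the dictionary and uses expected improvement.
Our high-probability statements depend on $1/\delta$ rather than $\log(1/\delta)$.
We do not claim that the powers of $m$ and $L$ are optimal.
When $\gamma_T$ is below about $m^2$, the original bound can be smaller than that of Thm.~\ref{thm:uniform}; both apply, since the algorithm is the same.
We leave open whether Thm.~\ref{thm:uniform} extends to $\nu\le2$, and what the optimal regret is for very unequal lengthscales.

\clearpage
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}
\appendix

\section{Gaussian Inequalities and Kernel Estimates}\label{app:facts}
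We write $F$ for the zero-mean GP with kernel \eqref{eq:mixture} on all of $\R^m$, and $B(r)$ for the closed ball of radius $r$ about the origin.
We use the following classical facts, in which $Y,Y'$ are centered Gaussian vectors in $\R^M$.
\begin{itemize}
\setlength\itemsep{0em}
\item[(G1)] If all $\Var Y_i\le s^2$, then the $L^4$ norm of $\max_i|Y_i|$ is at most $Cs\sqrt{\log(2M)}$.
\item[(G2)] (Sudakov--Fernique.) If $\Var(Y_i-Y_j)\ge\Var(Y'_i-Y'_j)$ for all $i,j$, then $\E\max Y_i\ge\E\max Y_i'$.
\item[(G3)] \citep{vitale} $\E\exp\max_i(Y_i-\frac12\Var Y_i)\le\exp\E\max_iY_i$.
\item[(G4)] For $M\ge3$ independent standard normals, $(\E\max Y_i)^2\ge2\log M-\log\log M-C$.
\item[(G5)] For fixed $m$, $r\ge1$ and finite $Q\subset B(r)$, we have $\E\max_Q|F|\le C\sqrt{\log(2r)}$. This is Dudley's entropy bound, applied with Lemma~\ref{lem:kernel}(a) below.
\end{itemize}
The function $k$ is decreasing and decays at least exponentially.
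By \eqref{eq:mixture} and the concavity of $s\mapsto1-e^{-s}$,
\begin{equation}\label{eq:concave}
1-k(\lambda r)\ge\lambda^2(1-k(r))\qquad(0\le\lambda\le1).
\end{equation}

\begin{lem}[Local Regularity]\label{lem:kernel}
Let $\kappa=\min\{\nu,3\}$, $0<r\le1$, and $u,s\in\R^m$ with $\|s\|\le r$. With constants depending only on $\nu$:
\begin{itemize}
\setlength\itemsep{0em}
\item[(a)] $\Var(F(u+s)-F(u))\le Cr^{2\min\{\nu,1\}}\log(e/r)$.
\item[(b)] $\Var(F(u+s)+F(u-s)-2F(u))\le Cr^{2\alpha}\log(e/r)$.
\item[(c)] On $u+B(r)$ we have $F=F_0+F_1$, where $F_0$ is a polynomial of degree at most two with centered Gaussian coefficients, and $\Var F_1\le v(r):=Cr^{2\kappa}\log(e/r)$ pointwise.
\end{itemize}
\end{lem}
\begin{proof}
Let $\omega$ be $\sqrt V$ times an independent standard normal vector.
By \eqref{eq:mixture}, $F(u)\mapsto e^{\mathrm i\langle\omega,u\rangle}$ extends to an $L^2$ isometry.
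The variable $\langle\omega,s\rangle$ has the law of $\|s\|\zeta$, where $\zeta$ is a Student variable with $2\nu$ degrees of freedom, or standard normal if $\nu=\infty$.
This law does not depend on $m$, and for finite $\nu$ its density is at most $C(1+|\zeta|)^{-2\nu-1}$.
Splitting the integral at $|\zeta|=1/r$ gives
\[
\E\min\{|r\zeta|^{2j},|r\zeta|^{2p}\}\le Cr^{2\min\{\nu,j\}}\log(e/r)
\]
for integers $0\le p<j\le3$ with $p<\nu$.
Parts (a) and (b) follow with $(p,j)=(0,1)$ and $(0,2)$.
For (c), take $j=\lceil\kappa\rceil$ and $p=j-1<\nu$, and let $F_0$ be the mean-square Taylor polynomial of degree $p$ at $u$.
The claim follows because the Taylor polynomial of degree $p$ of $e^{\mathrm it}$ has error at most $2\min\{|t|^j,|t|^p\}$.
\end{proof}

\section{Counting Near-Optimal Points}\label{app:count}
This section proves Props.~\ref{prop:count} and~\ref{prop:euclid}.
We bound a weighted Wills functional from above in expectation, and from below on each sample path.

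\begin{proof}[Proof of Proposition~\ref{prop:count}]
Write $G(x)=\langle g,\psi_x\rangle$ for a finite-dimensional standard normal vector $g$ with density $\varphi$, and let $\xi$ be an independent copy of $g$.
Let $\Delta$ be the gap function of $h+G$.
Put $a=1/\eps$ and $\lambda^2=8\log(8n)/\rho^2$, and define
\[
\Psi(g)=\int\max_x e^{-a\Delta(x)}\varphi(u-\lambda\psi_x)\,du
=\E_\xi\exp\max_x\Bigl\{\lambda\langle\xi,\psi_x\rangle-\tfrac{\lambda^2}2\|\psi_x\|^2-a\Delta(x)\Bigr\}.
\]

First, we bound $\E\Psi$.
Let $q=\sqrt{\lambda^2+a^2}$ and $U=(\lambda\xi+ag)/q$, which is standard normal.
Up to a term that does not depend on $x$, the expression in braces equals $q\langle U,\psi_x\rangle+ah(x)-\lambda^2\|\psi_x\|^2/2$.
Its first maximizer $\hat x$ is therefore a function of $U$.
Given $U$, the vector $\xi$ has law $\mathcal N(\lambda U/q,\,(a/q)^2\bI)$.
Dropping the term $-a\Delta(\hat x)\le0$ and conditioning on $U$, we obtain with $s=\lambda^2/q$ that
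\[
\E\Psi\le\E\exp\Bigl\{\lambda\langle\xi,\psi_{\hat x}\rangle-\tfrac{\lambda^2}2\|\psi_{\hat x}\|^2\Bigr\}
=\E\exp\Bigl\{s\langle U,\psi_{\hat x}\rangle-\tfrac{s^2}2\|\psi_{\hat x}\|^2\Bigr\}
\le e^{sw}\le e^{8\eta}.
\]
The last two steps use (G3) and $s\le\lambda^2\eps$.

Next, fix $g$ and take $x_0,\dots,x_P$ as in the statement.
The vectors $\lambda\psi_{x_i}$ are at least $\lambda\rho$ apart.
By a union bound over half-spaces, the density $\varphi(\cdot-\lambda\psi_{x_i})$ gives mass at least $1-Pe^{-\lambda^2\rho^2/8}=1-P/(8n)$ to the Voronoi cell of $\lambda\psi_{x_i}$ among these vectors.
On that cell, we bound the maximum in the integral from below by its term $x=x_i$.
Since $\Delta(x_0)=0$, $a\Delta(x_i)\le1$ and $P\le n$,
\[
\Psi(g)\ge\Bigl(1-\frac P{8n}\Bigr)\Bigl(1+\frac Pe\Bigr)\ge1+P\Bigl(\frac1e-\frac18-\frac1{8e}\Bigr)\ge1+\frac P6 .
\]
Taking expectations proves the first claim.
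The second follows from $e^t-1\le2t$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euclid}]
It suffices to write $F=h+G$ with $h$ independent of $G$, in such a way that $\|x-x'\|\ge r$ implies $\Var(G(x)-G(x'))\ge\rho^2$ and
\begin{equation}\label{eq:ratio}
\E\max_Q G\,/\rho^2\le C\sqrt{\log|Q|}\;r^{-\alpha}.
\end{equation}
Indeed, we then have $96\eta\le H\eps/r^\alpha\le1$ and can apply Prop.~\ref{prop:count} conditionally on $h$.

If $\nu>2$, take $G=F$.
By \eqref{eq:concave} we may take $\rho^2=2(1-k(1))r^2$, and (G1) gives \eqref{eq:ratio}.

If $\nu\le2$, split the expectation in \eqref{eq:mixture} according to whether $V\ge r^{-2}$.
Both parts are positive semidefinite kernels, so in law $F$ is a sum of two independent GPs.
Let $G$ be the one with $V\ge r^{-2}$.
Its variance is $p=\Prob(\nu/V\le\nu r^2)\ge cr^{2\nu}$, and we may take $\rho^2=2(1-e^{-1/2})p$.
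By (G1), the left side of \eqref{eq:ratio} is at most $C\sqrt{\log|Q|/p}\le C\sqrt{\log|Q|}\,r^{-\nu}$.
\end{proof}

\section{Regret Upper Bounds}\label{app:upper}
This section proves Thms.~\ref{thm:upper} and~\ref{thm:uniform} and Prop.~\ref{prop:general}.
Let $\beta=\beta_T$, so that $\max\{2,\log|\X|\}\le\beta\le CmL$.

\paragraph{Good rounds.}
Call round $t\le T$ \emph{good} if $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}$ on all of $\X$.
This fails with probability at most $|\X|e^{-\beta_t/2}\le t^{-2}$.
By H\"older's inequality and (G1), the rounds that are not good contribute at most $C\sqrt\beta\sum_tt^{-3/2}\le C\sqrt\beta$ to $\E R_T$.
In a good round, the UCB rule gives $\Delta(x_t)\le2\sqrt\beta\,\sigma_{t-1}(x_t)\le2\sqrt\beta$.

Let $J$ be any set of good rounds, and let $\bK_J$ be the kernel matrix of its queries.
Discarding the observations outside $J$ can only increase posterior variances.
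The chain rule for determinants and the inequality $s\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}s)$ on $[0,1]$ thus give, as in \citet{srinivas},
\begin{equation}\label{eq:subset}
\sum_{t\in J}\Delta(x_t)^2\le c_\sigma\beta\cdot\tfrac12\log\det(\bI+\sigma^{-2}\bK_J),
\qquad c_\sigma=\frac8{\log(1+\sigma^{-2})}.
\end{equation}
This holds on every realization, so $J$ may depend on $f$.

\begin{lem}[Query Counts]\label{lem:queries}
Let $0<\eps\le1$ and $c_1=\sigma^2/(8c_\sigma)$.
\begin{itemize}
\setlength\itemsep{0em}
\item[(a)] The number $n$ of good rounds with gap above $\eps$ satisfies $n\eps^2\le c_\sigma\beta\gamma_n$. Their total regret is at most $\sqrt{c_\sigma\beta n\gamma_n}\le c_\sigma\beta\gamma_n/\eps$.
\item[(b)] If $r\le1$ and $v(r)\le c_1\eps^2/\beta$, then every ball of radius $r$ is queried in at most $C\beta m^2L/\eps^2$ good rounds with gap above $\eps/2$.
\end{itemize}
\end{lem}
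\begin{proof}
Part (a) follows from \eqref{eq:subset} and Cauchy--Schwarz.
For (b), let $J$ be the set of these rounds.
By Lemma~\ref{lem:kernel}(c), $\bK_J\preceq2\bK^0+2\bK^1$, where $\bK^0,\bK^1$ are the kernel matrices of $F_0,F_1$ at the queries.
The matrix $\bK^0$ has rank at most $\binom{m+2}2\le3m^2$ and trace at most $CT$, and $\bK^1$ has trace at most $|J|v(r)$.
For positive semidefinite matrices, $\log\det(\bI+\mathbf M+\mathbf M')\le\log\det(\bI+\mathbf M)+\operatorname{tr}\mathbf M'$.
Hence \eqref{eq:subset} gives
\[
|J|\eps^2/4\le c_\sigma\beta\bigl(Cm^2L+\sigma^{-2}|J|v(r)\bigr)\le C\beta m^2L+|J|\eps^2/8. \qedhere
\]
\end{proof}

\paragraph{Summing over scales.}
Given a threshold $\eps_0\le1$, call $\eps$ a \emph{scale} if $\eps=2^{-j}\eps_0\ge1/T$ for an integer $j\ge0$.
There are at most $CL$ scales.
Let $J_\eps$ be the set of good rounds with gap in $(\eps/2,\eps]$.
The good rounds with gap at most $\eps_0$ that belong to no scale contribute at most $1$ to $R_T$.
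Let $H=C\sqrt\beta L\ge1$ be large enough for Prop.~\ref{prop:euclid} with $Q=\X$ and $n=T$, and put $r_\eps=(H\eps)^{1/\alpha}$.

\begin{lem}[Small Gaps]\label{lem:scales}
Let $\eps_0\le1/H$ and $W\ge1$.
Suppose that, for each scale $\eps$, every ball of radius $r_\eps$ is queried in at most $W/\eps^2$ rounds of $J_\eps$.
Then the good rounds with gap at most $\eps_0$ contribute at most $CL\min\{\sqrt{WT},\,WH\ell^\alpha\}$ to $\E R_T$.
\end{lem}
\begin{proof}
Let $x^*$ be the maximizer of $f$.
If $r_\eps\ge1/\ell$, extend $\{x^*\}$ to a maximal $r_\eps$-separated subset of $\{x^*\}\cup\{x_t:t\in J_\eps\}$.
It has at most $1+P_T(\eps,r_\eps)$ points, and the balls of radius $r_\eps$ about them cover the queries of $J_\eps$.
By Prop.~\ref{prop:euclid}, the expected number of balls is at most $2$.

If $r_\eps<1/\ell$, we use that $\X$ is $1/\ell$-separated.
The queries of $J_\eps$ differ from $x^*$, so they take at most $P_T(\eps,1/\ell)$ distinct values.
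By Prop.~\ref{prop:euclid}, this number has mean at most $H\eps\ell^\alpha<1$.

In both cases $\E|J_\eps|\le2\min\{1,H\eps\ell^\alpha\}W/\eps^2$.
The expected regret of $J_\eps$ is therefore at most $\min\{T\eps,\,2W/\eps,\,2WH\ell^\alpha\}$.
Since $\min\{T\eps,2W/\eps\}\le\sqrt{2WT}$, summing over scales finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $m$ is fixed, so $\beta\le CL$ and $H^2\le CL^3$.
Take $\eps_0=1/H$, and let $\eps$ be $\eps_0$ or any scale.
Then $T^{-1/\alpha}\le r_\eps\le1$.
Put $r=r_\eps L^{-p}$ for a constant $p\ge1$.
Since $\kappa\ge\alpha$ and $\log(e/r)\le CpL$,
\[
v(r)\le Cp\,(H\eps)^2L^{1-2\alpha p}\le Cp\,L^{4-2\alpha p}\eps^2\le c_1\eps^2/\beta
\]
if $p$ is large enough.
A ball of radius $r_\eps$ is covered by $(3L^p)^m$ balls of radius $r$.
By Lemma~\ref{lem:queries}(b), it is therefore queried in at most $L^C/\eps^2$ good rounds with gap above $\eps/2$.

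Lemma~\ref{lem:scales} with $W=L^C$ now bounds the contribution of gaps at most $\eps_0$ by $L^C\min\{\sqrt T,\ell^\alpha\}$.
Since $r_{\eps_0}=1$, there are at most $\min\{T,NL^CH^2\}$ good rounds with gap above $\eps_0$, and each costs at most $2\sqrt\beta$.
Adding $C\sqrt\beta$ for the rounds that are not good proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Here $\alpha=2<\kappa$, and no constant depends on $m$.
Take
\[
\eps_0=c\,(\beta LH^\kappa)^{-1/(\kappa-2)}
\]
with $c\le1$ small.
Then $(mL)^{-C}\le\eps_0\le1/H$, and every scale satisfies
\[
v(r_\eps)\le C(H\eps)^\kappa L\le CH^\kappa L\,\eps_0^{\kappa-2}\,\eps^2\le c_1\eps^2/\beta .
\]
Lemma~\ref{lem:queries}(b) thus applies to balls of radius $r_\eps$ without subdividing them.
Lemma~\ref{lem:scales} with $W=C\beta m^2L\le Cm^3L^2$ and $H\le Cm^{1/2}L^{3/2}$ gives the second term of the theorem, which also absorbs the rounds that are not good.

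By Lemma~\ref{lem:queries}(a), the number $n$ of good rounds with gap above $\eps_0$ satisfies $n\le c_\sigma\beta\eps_0^{-2}\gamma_n\le(mL)^C\gamma_n$.
Hence $n\le\tau$, and these rounds cost at most $\sqrt{c_\sigma\beta\tau\gamma_\tau}$.
The last claim of the theorem follows from $\tau\le(mL)^C\gamma_\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The discussion of good rounds and Lemma~\ref{lem:queries}(a) hold for any kernel with variances at most one.
Take $\eps_0=1$.
Good rounds with gap above $1$ cost at most $c_\sigma\beta\gamma_T$, and those of $J_\eps$ cost at most $2c_\sigma\beta\gamma_T/\eps$.
By Prop.~\ref{prop:count} with $n=1$, the set $J_\eps$ is nonempty with probability at most $96\eta\le C\eps\sqrt\beta/\rho^2$; this is trivial if $\eta>1/8$.
Sum over the scales and use $\rho\le2$.
\end{proof}

\section{Regret Lower Bound}\label{app:lower}
This section proves Thm.~\ref{thm:lower}.
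Here we redefine $L=\log(8d)$, put $D=d/\ell\ge1$, and allow constants to depend on $m$ and $\lambda_0$.
It suffices to prove the bounds $L^{-C}\min\{T,D^m\}$ and $L^{-C}\min\{\sqrt T,\ell^\alpha\}$ separately.

The images in $\X$ of the first dictionary row and of its negation are at least $D\ge1$ apart.
The first query is independent of $f$, so
\begin{equation}\label{eq:trivial}
\E R_T\ge\E\max f\ge c .
\end{equation}

\subsection{Geometry of the embedded space}
The set $\X=\bar\bA\{\pm1\}^d/(2\ell)$ lies in the grid $\Lambda=(\Z^m-\frac d2\mathbf 1)/\ell$.
Its convex hull is $Z=\bar\bA[-1,1]^d/(2\ell)$.
In a unit direction $u$, the support function of $Z$ is
\[
\frac{\|\bar\bA^\top u\|_1}{2\ell}\ge\frac{\|\bar\bA^\top u\|_2^2}{2\ell\,\|\bar\bA^\top u\|_\infty}\ge\frac{\lambda_0D}{2\sqrt m}.
\]
With $c_0=\lambda_0/(8\sqrt m)$, it follows that
\begin{equation}\label{eq:fat}
B(4c_0D)\subset Z\subset B(\sqrt m\,D).
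\end{equation}
For $u\in Z$, a vertex of the polytope $\{z\in[-1,1]^d:\bar\bA z=2\ell u\}$ has at most $m$ coordinates outside $\{\pm1\}$.
Rounding these coordinates shows that
\begin{equation}\label{eq:dense}
\text{every point of $Z$ is within $m^{3/2}/\ell$ of $\X$.}
\end{equation}

\subsection{The cost of finding the right region}
Let $n=\min\{T,\lfloor D^m/L^{C_1}\rfloor\}$, where $C_1$ is a large constant chosen last.
If $n=0$, then \eqref{eq:trivial} suffices, so assume $n\ge1$.
We show that each of the first $n$ rounds has expected regret at least $1/L$.

Choose $1\le r_0\le CL$ with $k(r_0)\le(8d)^{-3m}$.
By \eqref{eq:fat}, \eqref{eq:dense} and a volume comparison, a maximal $r_0$-separated subset of $\X$ has at least $cD^m/L^m\ge3$ points.
Using (G2), compare $f$ on this subset with independent normals of variance $1-k(r_0)$.
By (G4),
\begin{equation}\label{eq:max}
(\E\max f)^2\ge2\log(D^m)-C\log L .
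\end{equation}

Next, we bound the values that an algorithm can reach.
Let $\X'$ be a maximal $L^{-C}$-separated subset of $\X$, and let $\pi(x)$ be a point of $\X'$ nearest to $x$.
By Lemma~\ref{lem:kernel}(a) and (G1), we can choose the exponent so that $\E\max_x|f(x)-f(\pi(x))|\le1/L$.
Any ball of radius $r_0$ contains at most $n_0=L^C$ points of $\X'$.

For $x\in\X'$, let $t_x$ be the first round in which the query is within $r_0$ of $x$.
The set $\mathcal V=\{x\in\X':t_x\le n\}$ has at most $nn_0$ points, and it contains $\pi(x_t)$ for all $t\le n$.
The event $\{t_x=t\}$ is determined by the first $t-1$ observations and the internal randomness of the algorithm.
Given these, $f(x)-\mu_{t-1}(x)$ is a centered normal with variance at most one.
Thus $Y_x=f(x)-\mu_{t_x-1}(x)$ satisfies, for every $\lambda>0$,
\[
\E\sum_{x\in\mathcal V}e^{\lambda Y_x}\le e^{\lambda^2/2}\,\E|\mathcal V|\le nn_0e^{\lambda^2/2}.
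\]
Jensen's inequality and optimization over $\lambda$ give $\E\max_{\mathcal V}Y_x\le\sqrt{2\log(nn_0)}$.

All queries before round $t_x$ are farther than $r_0$ from $x$.
The formula for the posterior mean therefore gives $|\mu_{t_x-1}(x)|\le\sigma^{-2}\sqrt n\,k(r_0)\,\|(y_1,\dots,y_n)\|$ for all $x\in\mathcal V$.
By (G1) and $n\le d^m$, the right side has mean at most $Cn\sqrt L\,k(r_0)\le C/L$.
Altogether,
\begin{equation}\label{eq:reach}
\E f(x_t)\le\sqrt{2\log(nn_0)}+C/L\qquad(t\le n).
\end{equation}
By \eqref{eq:max}, $(\E\max f)^2-2\log(nn_0)\ge(2C_1-C)\log L$, while $\E\max f\le C\sqrt L$ by (G1).
For large $C_1$, \eqref{eq:reach} thus yields
\[
\E\Delta(x_t)\ge\frac{(2C_1-C)\log L}{C\sqrt L}-\frac CL\ge\frac1L\qquad(t\le n).
\]
Hence $\E R_T\ge n/L\ge L^{-C}\min\{T,D^m\}$.

\subsection{The cost of locating the maximizer}
Now let $n=\min\{T,\lfloor\ell^{2\alpha}/L^{C_2}\rfloor\}$, where $C_2$ is a large constant chosen last.
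By \eqref{eq:trivial} we may again assume $n\ge1$.
Then $\ell\ge L^{C_2/(2\alpha)}$, and in particular $m^{3/2}/\ell\le c_0$.

Let $Q=\Lambda\cap(Z+B(3))$, so that $\log|Q|\le CL$.
Let $u^*$ be the almost surely unique maximizer of $F$ on $Q$, and put $\Gamma(u)=F(u^*)-F(u)\ge0$ for $u\in Q$.

\begin{lem}[Interior Maximizer]\label{lem:interior}
There is a constant $p_0>0$ such that, for all large $C_2$, we have $u^*+B(c_0)\subset Z$ with probability at least $p_0$.
\end{lem}
\begin{proof}
First, suppose that $D$ exceeds a large constant $D_0$.
Put $\lambda=1-2/(c_0D)\in(0,1)$, and for $u\in Q$ let $[u]$ be a point of $\Lambda$ nearest to $\lambda u$.
By \eqref{eq:fat} and convexity, $[u]+B(1)\subset\lambda Z+B(5)\subset Z$; in particular $[u]\in Q$.
Let $w=\E\max_QF$, which is at most $C\sqrt{\log(2D)}$ by (G5).
By \eqref{eq:concave} and (G2), $\E\max_{u\in Q}F(\lambda u)\ge\lambda w$.
With Lemma~\ref{lem:kernel}(a) and (G1), this gives
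\[
\E\min_{u\in Q}\Gamma([u])\le(1-\lambda)w+C\ell^{-\min\{\nu,1\}}L=:\eps_1/4 .
\]
With probability at least $3/4$, some $[u]$ therefore has $\Gamma([u])\le\eps_1$.
Moreover,
\[
\eps_1w\le C\log(2D)/D+C\ell^{-\min\{\nu,1\}}L^{3/2},
\]
which is as small as we wish if $D_0$ and $C_2$ are large.
Apply Prop.~\ref{prop:count} with the count capped at one and $\rho^2=2(1-k(1))$.
With probability at least $3/4$, all points with $\Gamma\le\eps_1$ are within distance $1$ of $u^*$.
Both events hold with probability at least $1/2$, and then $u^*+B(c_0)\subset\lambda Z+B(6)\subset Z$.

Next, suppose that $D\le D_0$, and choose $o\in Q$ with $\|o\|\le c_0$.
By (G5), $\max_Q|F|\le C$ with probability at least $1/2$.
On that event, the maximizer of $F+a\,k(\|\cdot-o\|)$ on $Q$ is within $c_0$ of $o$, provided that $a$ is a large enough constant.
The law of this shifted process has density $e^{aF(o)-a^2/2}$ with respect to that of $F$, and the density has second moment $e^{a^2}$.
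By Cauchy--Schwarz, $\Prob(\|u^*\|\le2c_0)\ge e^{-a^2}/4$.
The claim follows from \eqref{eq:fat}.
\end{proof}

\paragraph{A regular sample path.}
For $0<b\le c_0$ and constants $c_3\le1\le C_3$, put
\[
M=C_3Lb^\alpha,\qquad\eps=c_3b^\alpha/\sqrt L\le M .
\]
Consider the following events, which depend only on $F$.
\begin{itemize}
\setlength\itemsep{0em}
\item[(E1)] $u^*+B(c_0)\subset Z$.
\item[(E2)] $\max_Q\Gamma\le C_3L$, and $|F(u+s)+F(u-s)-2F(u)|\le C_3L\|s\|^\alpha$ for all $u\in Q$ and all $s\in\Z^m/\ell$ with $\|s\|\le1$.
\item[(E3)] Every $u\in Q$ with $\|u-u^*\|\ge b/2$ has $\Gamma(u)>\eps$.
\end{itemize}
There are at most $(Cd)^{2m}$ pairs $(u,s)$ in (E2).
By Lemma~\ref{lem:kernel}(b), each second difference has variance at most $CL\|s\|^{2\alpha}$.
By (G1) and Markov's inequality, (E2) fails with probability at most $p_0/4$ if $C_3$ is large.
By Prop.~\ref{prop:euclid} applied to $P_1(\eps,b/2)$, the same holds for (E3) if $c_3$ is small.
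These choices do not depend on $b$ or $C_2$.
All three events then hold with probability at least $p_0/2$.

Let $b$ be the largest multiple of $1/\ell$ with $b\le c_0$ and $M\le\sigma/(6\sqrt n)$.
The largest real number $\bar b$ meeting these two constraints satisfies $\bar b^\alpha\ge c/(L\sqrt n)\ge cL^{C_2/2-1}\ell^{-\alpha}$.
For large $C_2$ we thus have $b\ge\bar b/2$ and
\begin{equation}\label{eq:eps}
\eps\ge\frac c{L^{3/2}\sqrt n}\ge2C_3L\,(m^{3/2}/\ell)^\alpha .
\end{equation}

\paragraph{Two shifted objectives.}
Let $e_1$ be the first coordinate vector, and let $\theta$ be uniform on $\{0,1\}$ and independent of $F$.
By stationarity, we may generate the objective as $f(x)=F(x+\theta be_1)$.
From now on we condition on a path $F$ that satisfies (E1)--(E3).
Write $\Delta_\theta$ for the gap function of $f$, and $\Prob_\theta,\E_\theta$ for the law of the first $n$ rounds and its expectation.

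By (E1) and \eqref{eq:dense}, the set $\X+\theta be_1\subset Q$ contains a point $u^*+s$ with $\|s\|\le m^{3/2}/\ell$.
The point $u^*-s$ also lies in $Q$.
By (E2) and \eqref{eq:eps},
\[
\Gamma(u^*+s)\le\Gamma(u^*+s)+\Gamma(u^*-s)\le C_3L\|s\|^\alpha\le\eps/2 .
\]
Consequently,
\begin{equation}\label{eq:gaps}
\Delta_\theta(x)\ge\Gamma(x+\theta be_1)-\eps/2\qquad(x\in\X).
\end{equation}
At least one of $x$ and $x+be_1$ is at distance $b/2$ or more from $u^*$.
Since gaps are nonnegative, (E3) gives
\begin{equation}\label{eq:conflict}
\Delta_0(x)+\Delta_1(x)\ge\eps/2\qquad(x\in\X).
\end{equation}

\paragraph{Queries with small regret carry little information.}
Fix $x\in\X$.
For integers $|i|\le3/b$, the point $x+ibe_1$ lies in $Q$; put $a_i=\Gamma(x+ibe_1)\ge0$.
By (E2), the second differences of this sequence are at most $M$ in absolute value.
Let $g=|a_1-a_0|$, and let $1\le i\le3/b$.
If $a_1\le a_0$, then $0\le a_i\le a_0-ig+Mi(i-1)/2$.
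Otherwise, $0\le a_{-i}\le a_0-ig+Mi(i+1)/2$.
In both cases $g\le a_0/i+Mi$.
Since $a_0/M\le b^{-\alpha}\le b^{-2}$ by (E2), the choice $i=\lceil\sqrt{1+a_0/M}\,\rceil$ is admissible.
With \eqref{eq:gaps} and $\eps\le M$, it yields
\[
\bigl(F(x+be_1)-F(x)\bigr)^2=g^2\le9M(a_0+M)\le9M\bigl(\Delta_0(x)+2M\bigr).
\]
The chain rule for relative entropy and $M\le\sigma/(6\sqrt n)$ now give
\[
\mathrm{KL}(\Prob_0\,\|\,\Prob_1)=\frac1{2\sigma^2}\,\E_0\sum_{t\le n}\bigl(F(x_t+be_1)-F(x_t)\bigr)^2\le\frac{9M}{2\sigma^2}\,\E_0R_n+\frac14 .
\]

\paragraph{Conclusion.}
Either $\E_0R_n\ge\sigma^2/(18M)\ge\sigma\sqrt n/3$, or the relative entropy is at most $1/2$.
In the second case, Pinsker's inequality bounds the total variation distance by $1/2$.
Integrating \eqref{eq:conflict} against the minimum of the two laws then gives $\E_0R_n+\E_1R_n\ge n\eps/4$.
By \eqref{eq:eps}, in either case $\E_0R_n+\E_1R_n\ge c\sqrt n/L^{3/2}$.
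Averaging over $\theta$ and $F$, and using that the regret is nonnegative on all other paths, we obtain
\[
\E R_T\ge\E R_n\ge c\,p_0\sqrt n/L^{3/2}\ge L^{-C}\min\{\sqrt T,\ell^\alpha\}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
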